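\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sigmin}{\sigma_{\min}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}

\title{Generalization of geometrically regularized autoencoders\\
via threshold counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a diffusion on a manifold reveals the tangent spaces,
and these can be used to supervise a learned chart.
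Hill and Ye showed that empirical risk minimization with the resulting
$\rho$-loss attains the rate of Sobolev $H^1$ training.
Their proof rests on entropy bounds for network derivatives and on a
covering-number oracle inequality.
We give a short proof, under the same assumptions, that needs neither.
Once the active neurons are known, whether the loss exceeds a threshold
is decided by the sign of one polynomial in the weights.
We count the possible outcomes by linear algebra, and one random swap
between two samples turns the count into a risk bound.
No result from empirical process theory or real algebraic geometry is
invoked.
The argument also removes a factor $\log_2L\,\log_2N$ from the estimation
error for networks of width~$N$ and depth~$L$, and makes that error
independent of the conditioning of the charts.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reduced model of a diffusion on an unknown $d$-dimensional manifold in
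$\R^D$ needs a chart that is accurate in its tangent spaces as well as in
its values.
Hill and Ye~\cite{HY} read the tangent projector off the observed
covariance and train a decoder on the \emph{$\rho$-loss}, the sum of a
reconstruction error and a projector error.
Their main theorem~\cite[Theorem~4.5]{HY} concerns the empirical risk
minimizer (ERM) over deep ReLU networks of width~$N$ and depth~$L$.
For $m$ samples from a chart of smoothness~$n$, it bounds the expected
risk by a constant times
\begin{equation}\label{eq:HY}
  (NL)^{-\frac{4(n-1)}{d}}
  +\frac{N^2L^2\log_2L\,\log_2N}{m}\,\log m .
\end{equation}
This matches the bound of Yang and He~\cite{YH} for training with full
Jacobian labels.

The first term comes from an approximation hypothesis, so the work lies
in the second.
The proof in~\cite{HY}, which is the only earlier one we know, obtains it
through three reductions:
\begin{enumerate}[leftmargin=*,nosep]
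\item \textbf{From risk to covers of the loss.}
  A fast-rate oracle inequality~\cite{GKKW,BBM} is invoked to bound the
  risk by a uniform covering number of the loss class.
\item \textbf{From the loss to the Jacobian.}
  A singular-value bound on every hypothesis makes the loss Lipschitz in
  the value and Jacobian of the network, so that it suffices to cover
  these.
\item \textbf{From covers to sign patterns.}
  Those covering numbers are bounded in terms of a
  pseudo-dimension~\cite{AB,YH}.
  The pseudo-dimension is extracted in~\cite{YYX} from a count of sign
  patterns, which relies on Warren's theorem~\cite{Warren}.
\end{enumerate}
Our observation is that the count at the bottom of this chain can be
applied to the loss itself, after which the rest of the chain is
unnecessary.
The projector is a rational function of the Jacobian with a positive
denominator, so comparing the loss with a threshold~$t$ is a sign test,
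just like deciding whether a neuron is active.
The loss is the integral over~$t$ of the outcomes of these tests.
Moreover, the factor $\log m$ in~\eqref{eq:HY} leaves room for a count
cruder than Warren's, and the cruder count can be proved in a dozen lines.

The individual devices have clear precedents.
Splitting the parameter space one layer at a time is due to Bartlett,
Maiorov and Meir~\cite{BMM}; it was refined in~\cite{BHLM} and applied to
network derivatives by Yang, Yang and Xiang~\cite{YYX}.
Treating thresholded rational computations as sign tests goes back to
Goldberg and Jerrum~\cite{GJ}, and was used for losses involving
projections in~\cite{BIW}.
Our count of signs adapts the deformation by high even powers from the
critical point method~\cite[Chapter~12]{BPR}; a related dimension count
bounds zero patterns in~\cite{RBG}.
Reducing a real-valued loss to its level sets is Vapnik's
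approach~\cite{Vapnik,CGM}.
Comparing the risk with a multiple of the empirical risk is a known
source of fast rates~\cite{LM}, and our swap argument is a variant of the
shifted and offset symmetrization in~\cite[Lemmas~4--5]{ZH}
and~\cite{LRS}.
What we add is the shorter route through these ideas.
Every step is proved below, and the references serve only as credit.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item A self-contained proof of~\cite[Theorem~4.5]{HY}, for every
  sampling measure, without covering numbers, pseudo-dimension or
  Warren's theorem.
\item The smaller estimation term $N^2L^2\log m/m$, with an explicit
  constant that involves no singular-value bound
  (Theorem~\ref{thm:main}).
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:loss} sets up the networks and the loss.
Section~\ref{sec:generalization} states and proves the theorem, and
Section~\ref{sec:discussion} records which hypotheses were used.

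\section{Network Charts and the \texorpdfstring{$\rho$}{rho}-Loss}
\label{sec:loss}

Throughout, $\Om\subset\R^d$ is a bounded open set, $d<D$, and
$\phi_\star:\Om\to\R^D$ is a $C^1$ chart whose Jacobian has rank~$d$.
We take $\norm{\phi}_{W^{1,\infty}}$ to be the larger of the essential
suprema of $\norm{\phi}$ and $\norm{D\phi}_F$; other conventions only
change constants depending on $(d,D)$.
We assume $m,N,L\ge2$, as the logarithms in~\eqref{eq:HY} presuppose.

\subsection{ReLU charts}\label{ssec:networks}

The networks used in~\cite[Theorem~4.5]{HY} are those of~\cite{YH}:
\[
  \phi_\theta=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
  \qquad \sigma(x)=\max(x,0)\ \text{coordinatewise},
\]
with affine maps $A_k$ and $L$ hidden layers of $N$ neurons.
Narrower and shallower networks are included by adding zero weights and
identity layers.
The weights and biases form a vector $\theta\in\R^p$, where
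\begin{equation}\label{eq:p}
  p=(d+1)N+(L-1)N(N+1)+D(N+1)\le 3DN^2L .
\end{equation}
The \emph{state} of a neuron at a point records whether its input there
is positive.
Prescribing all states replaces each ReLU by the identity or by zero.
The resulting \emph{frozen network} is affine in~$z$ and polynomial
in~$\theta$, and the inputs to its $k$th layer have degree at most~$k$
in~$\theta$.

\medskip
\noindent\textbf{The Jacobian at a kink.}
For fixed~$\theta$, the neuron inputs of all frozen networks form a
finite list of affine functions of~$z$.
Off the hyperplanes on which the nonconstant ones vanish, the states are
locally constant and $\phi_\theta$ is locally a frozen network.
If the sampling measure has a density, these hyperplanes can be ignored.
For a general measure the Jacobian needs a value on them, and we use the
lexicographic convention (cf.~\cite{Nesterov}).
Put $\gamma(h)=(h,h^2,\dots,h^d)$.
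The curve $z+\gamma(h)$ meets each hyperplane at most $d$ times, so the
states along it are the same for all small $h>0$.
By continuity, the network frozen in these states takes the value
$\phi_\theta(z)$ at~$z$, and we let $D\phi_\theta(z)$ be its linear part.
This is the usual Jacobian whenever that exists, since the two maps agree
on an open convex set with $z$ in its closure.
Letting $h\downarrow0$ shows that almost-everywhere bounds on
$\sigmin(D\phi_\theta)$ and on $\norm{D\phi_\theta-D\phi_\star}_F$ hold
at every point of~$\Om$.

\subsection{The loss and its tangent term}\label{ssec:tangent}

Write $P_\phi(z)$ for the orthogonal projector onto the range of
$D\phi(z)$.
Given a probability measure $\nu$ on $\Om$ and independent samples
$z_1,\dots,z_m\sim\nu$, the $\rho$-loss and its two risks are
\begin{gather*}
  \ell(z;\theta)=\norm{\phi_\theta(z)-\phi_\star(z)}^2
   +\tfrac12\norm{P_{\phi_\theta}(z)-P_{\phi_\star}(z)}_F^2,\\
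  R(\theta)=\int_\Om\ell(z;\theta)\,d\nu(z),
  \qquad
  R_m(\theta)=\frac1m\sum_{i=1}^m\ell(z_i;\theta).
\end{gather*}
All the geometry we need is one standard computation, versions of which
appear in~\cite[Section~3]{HY}.

\begin{lem}[Tangent term]\label{lem:tangent}
Let $J,J_\star\in\R^{D\times d}$ have rank~$d$, let $P,P_\star$ be the
orthogonal projectors onto their ranges, and put $g=J^\top J$. Then
\[
  \tfrac12\norm{P-P_\star}_F^2
  =d-\frac{\tr\bigl(\adj(g)\,J^\top P_\star J\bigr)}{\det g}
  \le\min\Bigl\{d,\ \frac{\norm{J-J_\star}_F^2}{\sigmin(J_\star)^2}\Bigr\}.
\]
\end{lem}

\begin{proof}
Expanding the squares gives
$\tfrac12\norm{P-P_\star}_F^2=d-\tr(PP_\star)
=\norm{(I-P)P_\star}_F^2\le d$.
Substituting $P=Jg^{-1}J^\top$ gives the formula.
Finally, $(I-P)P_\star=(I-P)(J_\star-J)J_\star^\dagger$ because
$(I-P)J=0$, and the pseudo-inverse $J_\star^\dagger$ has operator norm
$1/\sigmin(J_\star)$.
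\end{proof}

\section{Generalization Theory}\label{sec:generalization}

We work under the three hypotheses of the original
theorem~\cite[Assumptions~4.1--4.3]{HY}.

\begin{assumption}[Target]\label{ass:target}
For some $n>1$ and $s_0>0$, we have
$\norm{\phi_\star}_{W^{n,\infty}(\Om)}\le1$ and
$\sigmin(D\phi_\star)\ge s_0$ almost everywhere.
\end{assumption}

\begin{assumption}[Hypotheses]\label{ass:class}
For a fixed $B\ge1$, minimization is over the set $\Theta$ of all
$\theta$ with $\norm{\phi_\theta}_{W^{1,\infty}(\Om)}\le B$ and
$\sigmin(D\phi_\theta)\ge s_0/2$ almost everywhere.
\end{assumption}

\begin{assumption}[Approximation]\label{ass:approx}
For each architecture $(N,L)$ under consideration, some
$\theta^\sharp\in\Theta$ satisfies
\[
  \delta:=\norm{\phi_{\theta^\sharp}-\phi_\star}_{W^{1,\infty}(\Om)}
  \le C_{\mathrm{app}}\,(NL)^{-2(n-1)/d},
  \qquad C_{\mathrm{app}}=C_{\mathrm{app}}(d,D,n).
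\]
\end{assumption}

Since $n>1$, the target is indeed $C^1$, and its singular-value bound
holds everywhere.
The set $\Theta$ parametrizes the class called $\cH_{B,s_0/2}(N,L)$
in~\cite{HY}.
Assumption~\ref{ass:approx} is written in the form that enters the
theorem and its proof there.
It is also stated there with $W/(\log W)^2$ in place of $NL$, where $W$
is the parameter count; the two are of the same order for $N\asymp\log L$
and $W\asymp L(\log L)^3$, and either form can be inserted
in~\eqref{eq:oracle} below.

\subsection{Counting threshold patterns}\label{ssec:count}

We first count the sign patterns of a list of polynomials.
Each pattern gives a critical point of a single auxiliary polynomial, and
the critical points are counted by a dimension argument.

\begin{lem}[Sign patterns]\label{lem:signs}
Let $f_1,\dots,f_K$ be real polynomials on $\R^p$ whose degrees sum to at
most a positive integer~$r$, constants having degree~$0$.
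Then the vector $(\one\{f_i(\theta)>0\})_{i\le K}$ takes at most
$(2r+1)^p$ values.
\end{lem}

\begin{proof}
Choose one point for each value.
After subtracting a small positive constant from every~$f_i$, the chosen
points keep their vectors and no $f_i$ vanishes at any of them.
Put
\[
  Q=f_1\cdots f_K,
  \qquad
  F(\theta)=Q(\theta)^2-\varepsilon\sum_{j=1}^p\theta_j^{2r+2},
\]
with $\varepsilon>0$ so small that $F>0$ at the chosen points.
Since $F\to-\infty$ at infinity, for each chosen point $x$ it attains a
maximum on the closed set
$\{\theta:f_i(\theta)f_i(x)\ge0\text{ for all }i\}$.
The maximum is positive, so $Q\ne0$ there.
The maximizer therefore has the same strict signs as~$x$, and is an
interior point, hence a critical point of~$F$.
This gives a set $Z$ of distinct critical points, one for each value.

On $Z$, the equation $\partial_jF=0$ expresses $\theta_j^{2r+1}$ as a
constant multiple of $\partial_j(Q^2)$, which has smaller total degree.
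By repeated substitution, every polynomial agrees on $Z$ with a linear
combination of the $(2r+1)^p$ monomials whose exponents are all at
most~$2r$.
Every function on the finite set $Z$ is the restriction of a polynomial,
so these monomials span $\R^Z$, and $|Z|\le(2r+1)^p$.
\end{proof}

Given $t\in\R$ and points $z_1,\dots,z_{2m}\in\Om$, we call
$(\one\{\ell(z_i;\theta)>t\})_{i\le2m}$ the \emph{threshold pattern}
of~$\theta$.
To count these patterns, we treat the threshold test as one more layer of
the network.

\begin{lem}[Threshold patterns]\label{lem:patterns}
For any $t$ and $z_1,\dots,z_{2m}$, the number of threshold patterns of
parameters $\theta\in\Theta$ is at most
$\Pi:=(33\,d\,mNL)^{p(L+1)}$.
\end{lem}

\begin{proof}
Choose one parameter for each pattern.
As there are finitely many, one $h>0$ is small enough, in the sense of
Section~\ref{ssec:networks}, for all of them and all~$z_i$.
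We partition the chosen parameters in $L+1$ rounds.

In round $k\le L$, split each current part according to the states of
layer~$k$ at the $2m$ points $z_i+\gamma(h)$.
Within a part the states of the earlier layers are already fixed, so this
split is by the signs of $2mN$ fixed polynomials of degree at most~$k$.

After round~$L$, the entries of $\phi_\theta(z_i)$ and
$J=D\phi_\theta(z_i)$ are, on each part, fixed polynomials of degree at
most $L+1$.
Put $g=J^\top J$, so that $\det g>0$ on~$\Theta$.
By Lemma~\ref{lem:tangent}, $\ell(z_i;\theta)>t$ if and only if
\[
  \bigl(\norm{\phi_\theta(z_i)-\phi_\star(z_i)}^2+d-t\bigr)\det g
  -\tr\bigl(\adj(g)\,J^\top P_{\phi_\star}(z_i)\,J\bigr)>0 .
\]
The left side is a polynomial of degree at most $(2d+2)(L+1)\le8dL$.
In the last round, split each part by the signs of these $2m$
polynomials.
Only singletons remain.

In every split the degrees sum to at most $r=16\,d\,mNL$.
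By Lemma~\ref{lem:signs}, each round multiplies the number of parts by at
most $(2r+1)^p\le(33\,d\,mNL)^p$.
\end{proof}

\subsection{From patterns to risk}\label{ssec:swap}

By Lemma~\ref{lem:tangent}, the loss on $\Om\times\Theta$ takes values in
$[0,b]$, where $b:=(B+1)^2+d$.
The next lemma uses only this bound and the count~$\Pi$.
Estimators, including the ERM, are understood to be measurable.

\begin{lem}[Random swap]\label{lem:swap}
Every estimator $\hat\theta=\hat\theta(z_1,\dots,z_m)\in\Theta$ satisfies
\[
  \E R(\hat\theta)\le2\,\E R_m(\hat\theta)+\frac{3b\log\Pi}{m}.
\]
\end{lem}

\begin{proof}
Draw $z_1,\dots,z_{2m}$ independently from~$\nu$.
For each $i\le m$, let an independent fair coin decide whether
$(u_i,v_i)$ is $(i,m+i)$ or $(m+i,i)$.
Then $(z_{u_i})$ and $(z_{v_i})$ are independent i.i.d.\ samples
from~$\nu$, so we may compute $\hat\theta$ and $R_m$ from the first and
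test on the second.
Let $\hat a(t)$ be the threshold pattern of $\hat\theta$ at level~$t$,
and for $a\in\{0,1\}^{2m}$ put $G(a)=\sum_{i=1}^m(a_{v_i}-2a_{u_i})$.
Since $\ell=\int_0^b\one\{\ell>t\}\,dt$,
\begin{equation}\label{eq:layer}
  m\,\E\bigl[R(\hat\theta)-2R_m(\hat\theta)\bigr]
  =\int_0^b\E\,G(\hat a(t))\,dt .
\end{equation}
Fix $t$ and condition on $z_1,\dots,z_{2m}$.
The set $\cA$ of all threshold patterns is now fixed, and
$|\cA|\le\Pi$.
For each fixed $a\in\cA$, the summands of $G(a)$ are independent.
Each summand $X$ is identically~$0$, identically~$-1$, or uniform on
$\{1,-2\}$, so $(3/2)^X$ has mean $1$, $2/3$ or $35/36$.
Averaging over the coins,
\[
  \E\,(3/2)^{G(\hat a(t))}\le\sum_{a\in\cA}\E\,(3/2)^{G(a)}\le\Pi .
\]
Jensen's inequality gives
$\E\,G(\hat a(t))\le\log\Pi/\log(3/2)\le3\log\Pi$.
Insert this in~\eqref{eq:layer}.
\end{proof}

\subsection{Main generalization result}\label{ssec:main}

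\begin{thm}[Generalization of the $\rho$-ERM]\label{thm:main}
Suppose Assumptions~\ref{ass:target}--\ref{ass:approx} hold, $\nu$ is any
probability measure on~$\Om$, and $\hat\theta$ minimizes $R_m$
over~$\Theta$.
With $C_0=18\,D\,\bigl((B+1)^2+d\bigr)\log_2(132\,d)$,
\begin{equation}\label{eq:oracle}
  \E R(\hat\theta)
  \le 2\bigl(1+s_0^{-2}\bigr)\delta^2+C_0\,\frac{N^2L^2}{m}\log m .
\end{equation}
Hence, for a constant $C=C(d,D,n,B,s_0)$,
\begin{equation}\label{eq:NL}
  \E R(\hat\theta)
  \le C\Bigl[(NL)^{-\frac{4(n-1)}{d}}+\frac{N^2L^2}{m}\log m\Bigr].
\end{equation}
In the deep regime, with $N=O(\log L)$ and parameter count
$W=O(N^2L\log L)$,
\begin{equation}\label{eq:W}
  \E R(\hat\theta)
  \lesssim\Bigl(\frac{W}{(\log W)^2}\Bigr)^{-\frac{4(n-1)}{d}}
  +\frac{W^2}{m}\log m ,
\end{equation}
and a suitable choice of network size gives
$\E R(\hat\theta)\lesssim(\log m/m)^{\frac{2(n-1)}{2(n-1)+d}}$.
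\end{thm}

As $\log_2L\,\log_2N\ge1$, the bound~\eqref{eq:NL}
implies~\eqref{eq:HY}.
The last two assertions are the remaining conclusions
of~\cite[Theorem~4.5]{HY}, with the logarithms made explicit.

\begin{proof}
By minimality and Lemma~\ref{lem:tangent},
\[
  \E R_m(\hat\theta)\le\E R_m(\theta^\sharp)=R(\theta^\sharp)
  \le\bigl(1+s_0^{-2}\bigr)\delta^2 .
\]
If $NL\le m$, then~\eqref{eq:p} gives
\[
  \log\Pi\le6DN^2L^2\log(33\,d\,m^2)
  \le6D\log_2(132\,d)\,N^2L^2\log m,
\]
and Lemma~\ref{lem:swap} yields~\eqref{eq:oracle}.
If $NL>m$, the last term of~\eqref{eq:oracle} exceeds~$b$, so the bound
is trivial.
Assumption~\ref{ass:approx} now gives~\eqref{eq:NL}.

In the deep regime we have $W\ge NL$ and
$W/(\log W)^2\lesssim N^2L/\log L\lesssim NL$, so~\eqref{eq:NL}
implies~\eqref{eq:W}.
Finally, taking $NL\asymp(m/\log m)^{d/(2d+4(n-1))}$ makes both terms
of~\eqref{eq:NL} of the stated order.
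\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The proof separates the roles of the hypotheses.
The constant $s_0$ enters once, through the target, to bound the risk of
the single network~$\phi_{\theta^\sharp}$.
Of the competing networks we used only that their values are bounded
by~$B$ and that their Jacobians have rank~$d$.
Thus~\eqref{eq:oracle} holds, with the same constants, for the ERM over
any set of such networks that contains~$\phi_{\theta^\sharp}$.
This is relevant to the pipeline of~\cite{HY}, in which training does not
enforce a singular-value bound.
The side condition $C_{\mathrm{app}}(NL)^{-2(n-1)/d}\le s_0/2$ of the
original statement was not used either.

The proof also shows directly why $\rho$ and $H^1$ training obey the same
bound.
On a frozen network the $H^1$ loss is a polynomial of degree at most
$2(L+1)$ in~$\theta$, and on $\Theta$ it is at most $2(B+1)^2$.
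Lemmas~\ref{lem:patterns} and~\ref{lem:swap} therefore apply to it with
the same~$\Pi$ and this value of~$b$.

\medskip
\noindent\textbf{Future work.}
Like the original theorem, Theorem~\ref{thm:main} concerns ReLU decoders
with known latent coordinates and exact projectors, and it takes the
approximation rate as a hypothesis.
It does not supply the $W^{2,\infty}$ convergence under which~\cite{HY}
passes from charts to dynamics.
Since the count uses no continuity of the loss, a natural next step is to
apply it to the implemented objective, where the projector is evaluated
at the output of a learned encoder.

\end{document}
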